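# When Small Networks Determine All $N$-Body Coupling Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the $N$-body coupling functions of Park and Wilson keep carrying new information as $N$ grows. We first consider phase-isostable models that depend on the phases only through their differences, such as rotationally symmetric or averaged models. Among analytic models with $m$ isostable coordinates, we prove that the all-order coupling functions of weighted directed networks of $2m+1$ oscillators determine those of every network. Linear growth in $m$ is necessary. For one isostable coordinate, three oscillators therefore suffice, while two never suffice if the second-order term is nonzero. If the coupling is only smooth in the phase, any interaction must appear by $2^{m+1}$ oscillators, and this number is sharp. Without the phase-difference assumption, the first-order averaged coupling functions admit no such bound, even for planar oscillators. However, under an explicit nondegeneracy condition, the exact unaveraged reduction of a ring of three analytic planar oscillators determines their phase-isostable equations up to scale.

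## 1 Introduction

Phase reduction replaces a network of limit-cycle oscillators by one equation per oscillator [18]. At first order in the coupling strength, a single function computed or measured on a pair describes every network built from the same oscillators and the same coupling. This is a large part of the method's practical value.

Beyond first order, terms involving three or more phases appear [3, 4, 5, 8]. They can be computed to any order from the invariant torus [6, 7]. Park and Wilson [1], extending their two-oscillator theory [2], compute such terms by eliminating an isostable coordinate and averaging. Recent work identifies the second-order network motifs for Stuart–Landau oscillators [10] and the symmetries that suppress particular terms [11].

In each of these expansions, a term of order $k$ involves at most $k+1$ oscillators. Networks of $k+1$ oscillators therefore determine order $k$, but this size grows without bound. The hierarchy is nevertheless generated by two pairwise functions of a few hidden variables, so it should be redundant. This suggests the question: *is there a network size, independent of the order, beyond which the coupling functions contain nothing new?* We know of no earlier result of this kind.

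We show that the answer depends on the number $m$ of isostable coordinates, on regularity, and on averaging.

- For analytic phase-difference models, $2m+1$ oscillators suffice (Theorem 1) and $\lfloor 2m/3\rfloor+1$ do not. For $m=1$, the case treated in [1], the exact answer is three (Theorem 2).
- For phase-difference models that are smooth in the phase and analytic in the isostables, the first interaction can be delayed until $2^{m+1}$ oscillators, and no further (Theorem 3).
- For general planar oscillators, the first-order averaged functions of [1] are not determined by networks of any fixed size (Theorem 4). For analytic, nondegenerate models, the exact reduction is determined by three oscillators (Theorem 5).

Throughout, the data from a small network are its coupling functions to all orders, with independently variable weights.

Section 2 fixes the setting, and Section 3 treats analytic coupling. In Section 4 we show that pair data of all orders cannot predict the splay stability studied in [1] for the complex Ginzburg–Landau (CGL) model. Sections 5 and 6 remove analyticity in the phase and rotational symmetry, respectively. Section 7 discusses related ideas and limitations.

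## 2 Background

### 2.1 Phase-Isostable Networks

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\phi_{ij}=\theta_j-\theta_i$. Until Section 6, a *model* is a system
$$
\begin{aligned}
\dot\theta_i&=\omega_i+\sum_{j\ne i}a_{ij}\,h(\phi_{ij},\psi_i,\psi_j),\\
\dot\psi_i&=\Lambda\psi_i+\sum_{j\ne i}a_{ij}\,g(\phi_{ij},\psi_i,\psi_j),\qquad i=1,\dots,N.
\end{aligned}\tag{1}
$$
Here $\psi_i\in\mathbb R^m$ with $m\ge1$, and the eigenvalues of $\Lambda$ have negative real parts. For $m=1$ we write $\Lambda=\kappa$. The overall coupling strength is absorbed into the weights, and $\|a\|=\max_i\sum_j|a_{ij}|$.

The CGL network has exactly the form (1). General oscillators take this form after both equations are averaged [9], and averaged isostables are also used for the thalamic example in [1].

**Assumption 1.** The functions $g$ and $h$ are real for real arguments. They are smooth on the product of $\mathbb T$ with a complex neighborhood of $(\psi,\psi')=(0,0)$, and holomorphic in $(\psi,\psi')$.

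We call such a model *smooth*. We call it *analytic* if $g$ and $h$ are also jointly real analytic in all their arguments.

### 2.2 Coupling Functions to All Orders

Following [1], we hold the phase differences fixed and discard isostable transients. This gives
$$
\Lambda\Psi_i+\sum_j a_{ij}\,g(\phi_{ij},\Psi_i,\Psi_j)=0,\qquad
\mathcal H_i(\theta,a)=\sum_j a_{ij}\,h(\phi_{ij},\Psi_i,\Psi_j).\tag{2}
$$
Fix a small polydisc about $0$, and let $\mathcal B$ be the open box of its real points. There is an $\alpha>0$, independent of $N$, such that for $\|a\|<\alpha$ the map $\psi\mapsto(-\Lambda^{-1}\sum_j a_{ij}g)_i$ is a contraction of the product of closed polydiscs into its interior, in the maximum norm.

Thus (2) has a unique solution in $\mathcal B^N$, and its Jacobian $J$ with respect to the isostables is invertible. The solution is analytic in $a$, and jointly analytic in $(\theta,a)$ for analytic models. The part $\mathcal H^{(k)}$ of degree $k$ in $a$ is the order-$k$ coupling function.

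The function $\mathcal H$ has an exact meaning for (1). A phase-locked solution with offsets $\theta$, frequency $\Omega$, and constant isostables in $\mathcal B$ exists precisely when
$$
\omega_i+\mathcal H_i(\theta,a)=\Omega\quad\text{for all }i.\tag{3}
$$

Two models *agree on $N$ nodes* if they have the same $\mathcal H$ for all $\theta\in\mathbb T^N$ and all small $a$. A model is *silent on $N$ nodes* if $\mathcal H\equiv0$ there. Both properties pass to fewer nodes by setting weights to zero. By analyticity in $a$, it is enough to check them for positive weights.

## 3 Closure for Analytic Coupling

**Theorem 1.** *If two analytic models with $m$ and $\tilde m$ isostable coordinates agree on $m+\tilde m+1$ nodes, then they agree on any number of nodes.*

No genericity is assumed. By (3), the two models then have the same locked offsets and frequencies on every network with $\|a\|<\alpha$.

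### 3.1 A Vanishing Criterion

We prove a more flexible statement. Let $X$ be a connected real analytic manifold of dimension $\ell$, whose points we call labels. Let $\mathcal B\subset\mathbb R^D$ be an open box, with $D\geq1$. Each node has a state $s_i=(x_i,\psi_i)\in S=X\times\mathcal B$. Take analytic maps
$$
\mathbf e=(e,c):S\to\mathbb R^D\times\mathbb R,\qquad \mathbf g=(g,h):S\times S\to\mathbb R^D\times\mathbb R,
$$
and put
$$
(E_i,y_i)=\mathbf e(s_i)+\sum_{j\ne i}a_{ij}\,\mathbf g(s_i,s_j).\tag{4}
$$

**Proposition 1.** *Suppose that for every $N$ and every $(x,a)\in P_N=X^N\times\{\|a\|<\alpha\}$, the system $E=0$ has exactly one solution in $\mathcal B^N$, and that $J=\partial E/\partial\psi$ is invertible there. Evaluate $y$ at this solution. If $y\equiv0$ on $P_{D+1}$, then $y\equiv0$ on every $P_N$.*

Theorem 1 follows by running the two models side by side. Take $X=\mathbb T$ and $D=m+\tilde m$, with node term $(\Lambda\psi,\tilde\Lambda\tilde\psi,0)$ and edge term $(g,\tilde g,h-\tilde h)$. Then $y=\mathcal H-\tilde{\mathcal H}$.

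### 3.2 Proof of the Criterion

The solution map $\Sigma_N:P_N\to S^N$ is analytic, and $P_N$ is connected. An analytic matrix on $P_N$ attains its maximal rank on an open dense set. We call this its generic rank.

Let $G_i$ be the matrix with columns $g(s_i,s_j)$, $j\ne i$, evaluated at the solution. By permutation symmetry, its generic rank $r_N$ does not depend on $i$. Moreover,
$$r_1=0,\qquad r_N\le r_{N+1},\qquad r_N\le N-1.$$
At fixed labels, a variation of the weights gives
$$
\delta\psi=-J^{-1}\Big(\sum_j\delta a_{ij}\,g(s_i,s_j)\Big)_i .
$$
Consequently, at every point,
$$
\operatorname{rank}d\Sigma_N=N\ell+\sum_i\operatorname{rank}G_i.\tag{5}
$$
If some weights are held at zero, the same formula holds with the corresponding columns removed.

**Case 1: $r_{D+1}=D$.** By (5), the image of $\Sigma_{D+1}$ contains an open subset of $S^{D+1}$. Both $E_1$ and $y_1$ vanish at the solution, so on this subset
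$$
\det\big[\mathbf e(s_1),\mathbf g(s_1,s_2),\dots,\mathbf g(s_1,s_{D+1})\big]=0.\tag{6}
$$
By analyticity, (6) holds on all of $S^{D+1}$.

Now let $N>D+1$. At a generic point of $P_N$, the vectors $g(s_1,s_j)$ with $2\le j\le D+1$ are independent, and $e(s_1)\ne0$. Indeed, both properties hold at generic points of the subnetwork on the first $D+1$ nodes.

At such a point, let $V$ be the span of $\mathbf e(s_1)$ and all $\mathbf g(s_1,s)$ with $s\in S$. If $V=\mathbb R^{D+1}$, we could extend $\mathbf e(s_1)$ to a basis contradicting (6). Hence $\dim V\le D$. The projection $V\to\mathbb R^D$ is onto, so it is injective. Since $(0,y_1)\in V$, we get $y_1=0$. Continuity and symmetry finish this case.

**Case 2: $r_{D+1}<D$.** Let $n$ be the least integer with $r_n<n-1$. Then $2\le n\le D+1$, so $y\equiv0$ on $P_n$, and
$$
r_n=r_{n-1}=n-2=:r.
$$
We will find submanifolds that confine the states of $n$ nodes, and show that they also confine the states of larger networks.

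*Step 1: the image of $\Sigma_n$ is locally a product.* Let $\pi_j:S^n\to S^{n-1}$ delete node $j$. We claim that $\pi_j\Sigma_n$ has generic rank $(n-1)(\ell+r)$. By symmetry we may take $j=n$. The lower bound follows from the subnetwork on $n-1$ nodes.

For the upper bound, let $P'\subset P_n$ be defined by $a_{in}=0$ for all $i$, so that node $n$ influences nobody. Take a generic point of $P_{n-1}$. Extend it to $p\in P'$ by giving node $n$ the label and incoming weights of node 1.

Then $s_n=s_1$, so $G_n$ has rank at least $r$. By (5), $\Sigma_n|_{P'}$ has rank at least $n(\ell+r)$ at $p$, and this is the maximal rank of $\Sigma_n$. By the constant rank theorem, $\Sigma_n$ and $\Sigma_n|_{P'}$ have the same local image at $p$.

On $P'$, the first $n-1$ states are given by $\Sigma_{n-1}$. Thus $\pi_n\Sigma_n$ maps a full neighborhood of $p$ in $P_n$ into a manifold of dimension $(n-1)(\ell+r)$. Analyticity proves the claim.

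Now choose a point $(x^*,a^*)\in P_n$ at which $\Sigma_n$ and all $\pi_j\Sigma_n$ have their generic ranks. We also require that any $r$ columns of any $G_i$ be independent. This is a generic condition, because $r_{n-1}=n-2$. Write $s^*=\Sigma_n(x^*,a^*)$.

The local image $Z$ of $\Sigma_n$ has dimension $n(\ell+r)$. Each space $TZ\cap\ker d\pi_j$ has dimension $\ell+r$ and lies in the $j$th factor. Therefore $TZ$ is the direct sum of these spaces. It follows that $s_j$ has constant rank $\ell+r$, with local image a submanifold $M_j\subset S$. By dimension, $Z$ is open in $\prod_jM_j$.

Shrink the $M_j$ about $s_j^*$ so that $\prod_jM_j\subset Z$ and the independence condition holds throughout this product. Each projection $M_j\to X$ is a submersion, because $x_j$ is a free parameter.

*Step 2: the inputs to a node lie in an $r$-dimensional space.* Take any point of $\prod_jM_j$ and weights $a$ that realize it. If $G_ib=0$, adding a small multiple of $b$ to row $i$ of $a$ leaves all states unchanged. Since $y_i\equiv0$, we obtain $\sum_jb_jh(s_i,s_j)=0$.

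The $r+1$ vectors $\mathbf g(s_i,s_j)$, $j\ne i$, therefore span an $r$-dimensional space that projects injectively to $\mathbb R^D$. By (4), this space contains $\mathbf e(s_i)$.

Any $r$ of these vectors already span the space. It is therefore unchanged when one state $s_j$, $j\neq i$, is moved within $M_j$. Moving the states one at a time shows that it depends only on $s_i$. Call it $V_i(s_i)$. We have shown that
$$
\mathbf e(s),\ \mathbf g(s,s')\in V_i(s)\qquad\text{for } s\in M_i,\quad s'\in\bigcup_{j\ne i}M_j.\tag{7}
$$

Choose a linear map $Q_i:\mathbb R^D\to\mathbb R^r$ that is injective on the projection of $V_i(s_i^*)$. After shrinking $M_i$, there is an analytic matrix $L_i(s)$ with
$$
(v,y)=L_i(s)\,Q_iv\qquad\text{for all }(v,y)\in V_i(s).\tag{8}
$$

*Step 3: larger networks.* Fix $K$, and consider networks on nodes $(i,k)$ with $1\le i\le n$ and $1\le k\le K$. Allow edges only between nodes with different first indices.

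As a base point, give node $(i,k)$ the label $x_i^*$ and an edge of weight $a^*_{ij}$ from each $(j,1)$ with $j\ne i$. Set all other weights to zero. The solution is $s_{(i,k)}=s_i^*$.

For nearby labels and weights, we seek a solution with $s_{(i,k)}\in M_i$. With the labels prescribed, this leaves $r$ unknowns per node. By (7) and (8),
$$
(E_{(i,k)},y_{(i,k)})=L_i(s_{(i,k)})\,Q_iE_{(i,k)}.\tag{9}
$$
It therefore suffices to solve the $r$ equations $Q_iE_{(i,k)}=0$ at each node.

This square system has an invertible derivative at the base point. Indeed, $E=0$ there, so by (9) a kernel vector is also annihilated by $J$. The implicit function theorem now gives a solution for all nearby parameters. By (9), it satisfies $E=0$ and $y=0$, and by uniqueness it is the solution of the network.

Thus $y$ vanishes on an open subset of the connected parameter space of these multipartite networks. It vanishes on all of them by analyticity.

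Finally, take any network $(x,a)$ on $K$ nodes. Give $(1,k)$ and $(2,k)$ the label $x_k$. Put weight $a_{kl}$ on the edges $(2,l)\to(1,k)$ and $(1,l)\to(2,k)$, and leave all other nodes isolated. By uniqueness, both copies of node $k$ have the state and output of the original node. Hence $y_k=0$. $\square$

### 3.3 Stability of Phase-Locked States

The function $\mathcal H$ determines the locked states of (1), but it omits the amplitude transients that affect their exponents. Proposition 1 applies to these too.

By (3), every $\theta$ is locked for suitable $\omega$. Write the linearization there as
$$\dot\xi=A\xi+B\eta,\qquad \dot\eta=C\xi+J\eta,$$
and define
$$
\mathcal R(\lambda;\theta,a)=A+B(\lambda-J)^{-1}C .
$$
The matrix $(\lambda-\mathcal R)^{-1}$ is the linear response of the phases to modulation of the frequencies. Also, $\mathcal R(0)=\partial\mathcal H/\partial\theta$.

Choose $\beta>0$ so that the spectrum of $\Lambda$ lies in $\operatorname{Re}\lambda<-\beta$. A Neumann series gives the same property for $J$, for every $N$, once $\alpha$ is small enough. When comparing two models, we use common values of $\alpha$ and $\beta$.

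**Corollary 1.** *Suppose that two analytic models have the same $\mathcal H$ and $\mathcal R$ on networks of $2(m+\tilde m)+1$ nodes. Then on every network with $\|a\|<\alpha$, their corresponding locked states have the same exponents in $\operatorname{Re}\lambda\ge-\beta$, counted with multiplicity.*

*Proof.* Fix $\lambda\in[0,1]$. Use labels $(\theta_i,\xi_i)\in\mathbb T\times(-1,1)$ and hidden variables $(\psi_i,\eta_i,\tilde\psi_i,\tilde\eta_i)$.

For each model, impose the first equation of (2) together with $(J-\lambda)\eta+C\xi=0$. These equations and the output $(\mathcal R-\tilde{\mathcal R})\xi$ have the form (4), with $D=2(m+\tilde m)$. The contraction argument of Section 2.2 applies.

Proposition 1, followed by analytic continuation in $a$ and $\lambda$, gives $\mathcal R=\tilde{\mathcal R}$ on every network. The characteristic polynomial of the linearization is $\det(\lambda-J)\det(\lambda-\mathcal R(\lambda))$. Its first factor has no zeros in $\operatorname{Re}\lambda\ge-\beta$. $\square$

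### 3.4 Lower Bounds

Let $N_*(m)$ be the least $N$ such that any two analytic models with $m$ isostables that agree on $N$ nodes agree on all networks.

**Theorem 2.**

*(a) For every analytic model with $m=1$ and $\mathcal H^{(2)}\not\equiv0$, there is another such model, with the same $\kappa$, that agrees with it on two nodes but not on three.*

*(b) We have $N_*(1)=3$, and $\lfloor 2m/3\rfloor+2\le N_*(m)\le2m+1$ for every $m$.*

*Proof.* (a) For a positive analytic function $u$ on $\mathbb T$, define
$$
g_u=\frac{g(\phi,u(\phi)\psi,u(-\phi)\psi')}{u(\phi)},\qquad h_u=h(\phi,u(\phi)\psi,u(-\phi)\psi').\tag{10}
$$
On two nodes, the new system (2) is solved by $\Psi_1/u(\phi_{12})$ and $\Psi_2/u(\phi_{21})$. Hence $\mathcal H$ is unchanged at every order.

Let the subscripts $0,1,2$ on $g$ and $h$ denote the value, the $\psi$-derivative and the $\psi'$-derivative at $\psi=\psi'=0$. Put $p=-g_0/\kappa$. On any network, the second-order term of (10) is
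$$
\mathcal H_i^{(2)}=\sum_{j,l}a_{ij}a_{il}\,h_1(\phi_{ij})p(\phi_{il})\frac{u(\phi_{ij})}{u(\phi_{il})}
+\sum_{j,l}a_{ij}a_{jl}\,h_2(\phi_{ij})p(\phi_{jl})\frac{u(-\phi_{ij})}{u(\phi_{jl})}.\tag{11}
$$
By hypothesis, there are $k\in\{1,2\}$ and angles $\phi'\ne\pm\phi$ with $h_k(\phi)p(\phi')\ne0$. Choose $u$ with $u(\pm\phi)=1$ and $u(\phi')$ tending to zero.

If $k=1$, the coefficient of $a_{12}a_{13}$ in $\mathcal H_1$ at $(\phi_{12},\phi_{13})=(\phi,\phi')$ is unbounded. If $k=2$, the same holds for the coefficient of $a_{12}a_{23}$ at $(\phi_{12},\phi_{23})=(\phi,\phi')$. Some choice of $u$ therefore changes $\mathcal H$ on three nodes.

(b) By Theorem 1 and part (a), only the lower bound for $m\ge2$ remains. Let $N=\lfloor2m/3\rfloor+1$, $\Lambda=-I$, and
$$g=(1,\cos\phi,\dots,\cos^{m-1}\phi).$$
Then $\Psi_i=\sum_ja_{ij}g(\phi_{ij})$.

On $N$ nodes, consider the $2m+1$ scalar functions $\cos\phi_{12},\Psi_1,\Psi_2$. They are polynomials in $2(N-1)$ weights and in the sines and cosines of $N-1$ angles. They thus lie in a field of transcendence degree $3(N-1)\le2m$, so a nonzero real polynomial $F$ vanishes on them.

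Set $h=\psi'_1F(\cos\phi,\psi,\psi')$, where $\psi'_1$ is the first component of $\psi'$. By symmetry, this model agrees on $N$ nodes with the model that has $h=0$.

Now drive each of nodes 1 and 2 by its own $m$ source nodes, whose relative phases have distinct cosines. Add an edge of weight $a_{12}\ne0$. The Vandermonde determinant shows that $(\cos\phi_{12},\Psi_1,\Psi_2)$ ranges over a set with nonempty interior. The sources have zero isostables, so
$$\mathcal H_1=a_{12}\Psi_{2,1}F(\cos\phi_{12},\Psi_1,\Psi_2)\not\equiv0.\qquad\square$$

**Remarks**

1. *Reconstruction is often explicit.* Let $m=1$, $p\not\equiv0$, and $h_2(\phi_*)\ne0$. Then $v(\psi)=h(\phi_*,0,\psi)-h_0(\phi_*)$ is a local coordinate. Multiplying the first equation of (2) by $v(\Psi_i)/(\kappa\Psi_i)$ gives
$$
v_i=\sum_ja_{ij}\,\Gamma(\phi_{ij},v_i,v_j),\qquad \mathcal H_i=\sum_ja_{ij}\,\Xi(\phi_{ij},v_i,v_j),\tag{12}
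$$
where $\Gamma$ and $\Xi$ are analytic and independent of the network. A third oscillator reads off the hidden coordinates of a pair. Specifically, $v_1=\partial\mathcal H_3/\partial a_{31}-h_0(\phi_*)$, evaluated with node 3 isolated and $\phi_{31}=\phi_*$, and similarly for $v_2$. On the pair, $\Gamma=v_1/a_{12}$ and $\Xi=\mathcal H_1/a_{12}$. The map $(a_{12},a_{21})\mapsto(v_1,v_2)$ is invertible near zero when $p(\phi)p(-\phi)\ne0$, which excludes only finitely many $\phi$. This recovers $\Gamma$ and $\Xi$, and (12) then generates all $N$-body terms.

2. *Heterogeneity can be included.* Small node parameters that enter analytically and preserve the phase-difference form can be added to the labels. Theorem 1 holds with the same bound, provided agreement is required for all small values of these parameters.

## 4 Complex Ginzburg–Landau Model

The ambiguity (10) affects the stability problem studied in [1]. In complex notation, the CGL network is
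$$
\dot z_i=z_i\big[\sigma(1-|z_i|^2)+\mathrm i(1+\rho(|z_i|^2-1))\big]+(1+\mathrm id)\sum_ja_{ij}(z_j-z_i),\qquad\sigma>0.
$$
Put $\gamma=\rho/\sigma$, $\theta=\arg z+\gamma\log|z|$, and $\psi=|z|^{-2}-1$. This gives (1) with $\omega_i=1$, $\kappa=-2\sigma$, and
$$
g=-2(1+\psi)\operatorname{Re}w,\qquad h=\operatorname{Im}w+\gamma\operatorname{Re}w,
$$
where
$$
w=(1+\mathrm id)\left[\Big(\frac{1+\psi}{1+\psi'}\Big)^{(1-\mathrm i\gamma)/2}e^{\mathrm i\phi}-1\right].
$$
In particular,
$$
\begin{aligned}
h_0&=(1-\gamma d)\sin\phi+(d+\gamma)(\cos\phi-1),\\
h_1&=-h_2=\tfrac12(1+\gamma^2)(\sin\phi+d\cos\phi),\\
p&=(1-\cos\phi+d\sin\phi)/\sigma.
\end{aligned}\tag{13}
$$

Apply (10) with $u=e^{\tau\cos\phi}$. The resulting models have the same uncoupled oscillator and the same pair coupling functions at every order. The CGL model is the case $\tau=0$.

**Proposition 2.** *Let $N=3$ and $a_{ij}=\varepsilon/3$. For fixed $\tau$, the two nontrivial slow exponents of the splay state of the full system (1) satisfy*
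$$
\operatorname{Re}\lambda=\frac{1-\gamma d}{2}\,\varepsilon+\frac{1+\gamma^2}{16\sigma}\Big[2(1-d^2)+3\tau(1+d^2)\Big]\varepsilon^2+O(\varepsilon^3).\tag{14}
$$
*In particular, if $\gamma d=1$ and $\varepsilon\neq0$ is small, the splay state is stable for $\tau=-1$ and unstable for $\tau=1$.*

*Proof.* The splay state exists by cyclic symmetry and uniqueness in (2). The matrices $A,B,C,J$ are circulant, and $A,B,C=O(\varepsilon)$. Each Fourier mode thus has a fast exponent $\kappa+O(\varepsilon)$ and a slow exponent $\lambda=O(\varepsilon)$.

For the slow exponent, $\mathcal R(\lambda)=\mathcal R(0)+O(\varepsilon^3)$. The real circulant matrix $\mathcal R(0)$ has one zero eigenvalue and a conjugate pair. Taking its trace gives
$$\operatorname{Re}\lambda=\tfrac32\,\partial_{\theta_1}\mathcal H_1+O(\varepsilon^3).$$

Let the subscripts $\pm$ denote evaluation at $\pm2\pi/3$. At first order,
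$$\partial_{\theta_1}\mathcal H^{(1)}_1=-\tfrac\varepsilon3(h'_{0,+}+h'_{0,-})=\tfrac\varepsilon3(1-\gamma d).$$
Since $u$ is even, (11) reads
$$
\mathcal H_i^{(2)}=\sum_ja_{ij}(h_1u)(\phi_{ij})\,(Y_i-Y_j),\qquad Y_i=\sum_la_{il}(p/u)(\phi_{il}).
$$
At the splay state all $Y_i$ coincide, and $u_+=u_-$. Writing $b=u\,(p/u)'=p'+\tau p\sin\phi$, we obtain
$$
\partial_{\theta_1}\mathcal H_1^{(2)}=-\frac{\varepsilon^2}{9}\sum_\pm h_{1,\pm}\,(b_\pm+2b_\mp).
$$
By (13),
$$
h_{1,\pm}=\frac{(1+\gamma^2)(\pm\sqrt3-d)}4,\qquad b_\pm=\frac{\pm\sqrt3-d}{2\sigma}+\frac{3\tau(\pm\sqrt3+d)}{4\sigma}.
$$
Substitution gives (14). The bracket equals $-1-5d^2$ for $\tau=-1$ and $5+d^2$ for $\tau=1$. $\square$

The case $\tau=0$ belongs to the known second-order CGL theory [1, 4] and serves as a check. For the values $d=0.9$, $\sigma=0.1$, $\rho=0.15$ used in [1], the quadratic truncation of (14) vanishes at $\varepsilon\approx0.227$. This is consistent with the fourfold overestimate of the instability threshold reported there at second order.

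## 5 Smooth Coupling

Without analyticity in the phase, the required network size is exponential in $m$.

**Theorem 3.** *A smooth model with $m$ isostables that is silent on $2^{m+1}$ nodes is silent on any number of nodes. For every $m$, there is a smooth model that is silent on $2^{m+1}-1$ nodes but not on $2^{m+1}$.*

Running two models side by side shows that agreement on $2^{m+\tilde m+1}$ nodes implies agreement on all networks.

### 5.1 The Upper Bound

We append the output to the state. Set $\zeta=(\psi,y)$, $\hat\Lambda=\operatorname{diag}(\Lambda,-1)$, and $\mathbf g=(g,h)$. The equations
$$E_i:=\hat\Lambda\zeta_i+\sum_ja_{ij}\,\mathbf g(\phi_{ij},\zeta_i,\zeta_j)=0$$
are solved by $\zeta_i=(\Psi_i,\mathcal H_i)$.

By a *tree* we mean a finite rooted tree, directed toward the root, with a fixed phase difference on each edge. The root state $\zeta_T(a)$ is analytic in the weights. Let $I_T$ be its image and $\operatorname{rk}T$ its generic rank.

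Let $T\circ_\phi T$ be the tree obtained by attaching a second copy of $T$ to the root of the first, through an edge with phase difference $\phi$. Its rank is at least $\operatorname{rk}T$.

Start with the single node $T_0$. For as long as possible, choose $T_{k+1}=T_k\circ_\phi T_k$ with strictly larger rank. Then $T_k$ has $2^k$ nodes and rank at least $k$. A tree with at most $2^{m+1}$ nodes has $y=0$, and hence rank at most $m$. The process therefore stops at some $T=T_k$ with $k\le m$, and
$$
I_T\subset\{y=0\},\qquad \operatorname{rk}(T\circ_\phi T)=\operatorname{rk}T=:r\quad\text{for all }\phi.\tag{15}
$$
The branches at the root of $T$ are copies of $T_0,\dots,T_{k-1}$. Their root states lie in $I_T$, because each $T_l$ is also a subtree of $T$ with the same root.

Choose generic weights $a^*$, and let $M\subset I_T$ be the local image of $\zeta_T$, a manifold of dimension $r$. For $\zeta\in M$, define
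$$W(\zeta)=\operatorname{span}\{\mathbf g(\phi,\zeta,\zeta'):\phi\in\mathbb T,\ \zeta'\in I_T\}.$$
The root equation shows that $\hat\Lambda\zeta\in W(\zeta)$. Let $J_a$ be the derivative of that equation with respect to the root state. It is invertible, and we claim that
$$
W(\zeta)=J_a\,T_\zeta M\qquad\text{for }\zeta=\zeta_T(a),\ a\text{ near }a^*.\tag{16}
$$

For one inclusion, give the two copies in $T\circ_\phi T$ the weights $a$ and $a'$, and give the joining edge weight zero. The derivatives of the root state with respect to $a$ span $T_\zeta M$. The derivative with respect to the joining weight is $-J_a^{-1}\mathbf g(\phi,\zeta,\zeta_T(a'))$. By (15), it also lies in $T_\zeta M$.

For the other inclusion, differentiate the root equation of $T$ along any variation of the weights. This expresses $-J_a\delta\zeta$ as the derivative of $\sum_ja_j\mathbf g(\phi_j,\zeta,\zeta_j)$ with $\zeta$ held fixed, where the sum runs over the branches. That sum stays in the linear space $W(\zeta)$, so its derivative does too. This proves (16).

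Choose a linear map $Q:\mathbb R^{m+1}\to\mathbb R^r$ that is injective on $W(\zeta)$ for all $\zeta\in M$, shrinking $M$ if necessary. Now take any network with fixed phases, and make each of its nodes the root of a new copy of $T$. As a base point, give each tree the weights $a^*$ and give the original edges weight zero.

The added nodes receive no input from the original ones. If all original nodes have states in $M$, then $E_i\in W(\zeta_i)$ at each of them, so $E_i=0$ is equivalent to $QE_i=0$. At the base point, the derivative of these equations is block diagonal, with invertible blocks $QJ_{a^*}|_{TM}$.

By the implicit function theorem and uniqueness, the original nodes have states in $M\subset\{y=0\}$ for all nearby weights. Their outputs therefore vanish for all weights, by analyticity. Setting the tree weights to zero shows that the original network is silent. $\square$

### 5.2 A Model That Attains the Bound

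Let $L=2^{m+1}$ and $0<\eta<\pi/((m+1)L)$. For $1\le k\le m+1$, choose a smooth function $\chi_k$ that equals one at $2\pi2^{k-1}/L$ and is supported within $\eta$ of that point.

Take $\Lambda=-I$. With subscripts now denoting components, and with the convention $\psi_0=\psi_0'=1$, set
$$g_k=\chi_k(\phi)\,\psi_{k-1}\psi'_{k-1}\quad(1\le k\le m),\qquad h=\chi_{m+1}(\phi)\,\psi_m\psi'_m.$$
Writing $\Psi_{i,0}=1$ and $\Psi_{i,m+1}=\mathcal H_i$, equation (2) becomes
$$
\Psi_{i,k}=\sum_ja_{ij}\,\chi_k(\phi_{ij})\,\Psi_{i,k-1}\Psi_{j,k-1},\qquad1\le k\le m+1.
$$
If $\Psi_{i,k}\ne0$, then $\Psi_{i,k-1}\ne0$, and $\Psi_{j,k-1}\ne0$ for some $j$ with $\phi_{ij}$ in the support of $\chi_k$. By induction, for each $0\le l<2^k$ some node has its phase within $k\eta$ of $\theta_i+2\pi l/L$. For $k=m+1$ these $L$ arcs are disjoint. Hence $\mathcal H_i\ne0$ requires at least $L$ nodes.

Conversely, take $L$ equally spaced phases, with every weight equal to $\varepsilon\neq0$. The recursion gives $\Psi_{i,k}=\varepsilon^{2^k-1}$, so $\mathcal H_i=\varepsilon^{L-1}\ne0$. This completes the proof of Theorem 3. $\square$

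## 6 Oscillators Without Rotational Symmetry

We return to one isostable coordinate and allow dependence on both phases:
$$
\dot\theta_i=1+\sum_ja_{ij}\,h(\theta_i,\theta_j,\psi_i,\psi_j),\qquad
\dot\psi_i=\kappa\psi_i+\sum_ja_{ij}\,g(\theta_i,\theta_j,\psi_i,\psi_j).\tag{17}
$$
Here $\kappa<0$, and $g,h$ are analytic. This describes planar oscillators on an annulus about the limit cycle.

Let $\partial=\sum_l\partial_{\theta_l}$. On periodic functions, $\partial-\kappa$ has the inverse
$$(\partial-\kappa)^{-1}F(\theta)=\int_0^\infty e^{\kappa s}F(\theta-s\mathbf 1)\,ds.$$

### 6.1 First-Order Averaged Coupling Functions

The general construction in [1, Section 3] solves
$$(\partial-\kappa)\Psi_i=\sum_ja_{ij}\,g(\theta_i,\theta_j,\Psi_i,\Psi_j)$$
order by order. It then defines $\mathcal H_i$ by averaging $\sum_ja_{ij}h(\theta_i,\theta_j,\Psi_i,\Psi_j)$ over a common shift of the phases. Each harmonic of $\Psi_i$ can now act as a separate hidden variable.

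**Theorem 4.** *For every $L\ge1$ there is a model (17), polynomial in the isostables and trigonometric polynomial in the phases, whose averaged coupling functions vanish to all orders on $L$ nodes but not on $L+1$.*

*Proof.* For $0\le k\le2L-2$, put $\nu_k=(2L+1)^k$. Take
$$g=(\partial_\theta+\partial_{\theta'}-\kappa)\sum_k\cos(\nu_k\theta)\cos^k(\theta'-\theta).$$
Then $\Psi_i=\sum_k\mu_k\cos(\nu_k\theta_i)$, where the moments $\mu_k=\sum_ja_{ij}\cos^k\phi_{ij}$ are invariant under a common shift.

Expansions in base $2L+1$ with digits in $[-L,L]$ are unique. Hence, for every multi-index $\mathbf n$ with $|\mathbf n|=L$, the shift average satisfies
$$\big\langle\Psi_i^L\cos((\mathbf n\cdot\nu)\theta_i)\big\rangle=2^{-L}\frac{L!}{\mathbf n!}\,\mu^{\mathbf n}.$$
Every homogeneous polynomial of degree $L$ in $\mu$ is therefore of the form $\langle F(\theta_i)\Psi_i^L\rangle$ for a trigonometric polynomial $F$.

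Choose $F$ to produce $\det(\mu_{k+l})_{0\le k,l<L}$, and set $h=F(\theta)\psi^L$. The Cauchy–Binet formula gives
$$
\mathcal H_i=\mu_0\sum_{|I|=L,\ i\notin I}\ \prod_{j\in I}a_{ij}\prod_{\substack{j,l\in I\\ j<l}}(\cos\phi_{ij}-\cos\phi_{il})^2 .
$$
This vanishes identically exactly when $N\le L$. $\square$

### 6.2 The Exact Reduction

The exact reduction neither freezes the phases nor averages [6]. It is $\dot\theta_i=1+f_i$, where the formal power series $\Psi_i$ and $f_i$ in $a$ have no constant terms and satisfy
$$
\begin{gathered}
f_i=\sum_ja_{ij}\,h(\theta_i,\theta_j,\Psi_i,\Psi_j),\qquad
\mathcal D\Psi_i=\kappa\Psi_i+\sum_ja_{ij}\,g(\theta_i,\theta_j,\Psi_i,\Psi_j),\\
\mathcal D=\sum_l(1+f_l)\,\partial_{\theta_l}.
\end{gathered}\tag{18}
$$
Inverting $\partial-\kappa$ determines each coefficient uniquely as an analytic function of the phases. We do not need convergence.

Use the subscripts $0,1,2$ as in Section 3.4. The coefficients of $a_{12}$ and $a_{12}a_{23}$ in $\Psi_1$ are
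$$
\begin{aligned}
p(\theta_1,\theta_2)&=(\partial-\kappa)^{-1}g_0,\\
q(\theta_1,\theta_2,\theta_3)&=(\partial-\kappa)^{-1}\big[g_2(\theta_1,\theta_2)\,p(\theta_2,\theta_3)-h_0(\theta_2,\theta_3)\,\partial_{\theta_2}p(\theta_1,\theta_2)\big].
\end{aligned}
$$
We abbreviate $p_{ij}=p(\theta_i,\theta_j)$.

**Assumption 2.** We have $h_2\not\equiv0$ and $p\not\equiv0$, and the quotient $q/p_{23}$ depends on $\theta_3$.

The CGL model satisfies this assumption for all $\sigma>0$, $\rho$ and $d$. In that case,
$$q=-\kappa^{-1}\big[g_2(\phi_{12})p(\phi_{23})-p'(\phi_{12})h_0(\phi_{23})\big].$$
By (13), $h_2\not\equiv0$, $p'\not\equiv0$, and $h_0/p$ is not constant.

**Theorem 5.** *Let two analytic models (17) have the same exact reduction on the directed ring of three nodes, with independent weights $a_{12},a_{23},a_{31}$. If one of them satisfies Assumption 2, then they differ only by a constant rescaling of $\psi$. In particular, they have the same exact reduction on every network.*

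*Proof.* Let the model without tildes satisfy Assumption 2. We work with formal series whose coefficients are quotients of analytic periodic functions of the phases. All isostables below are evaluated at $a_{31}=0$. Then $\Psi_3=0$, the series $\Psi_2$ does not involve $a_{12}$, and
$$
\Psi_1=a_{12}\big[p_{12}+a_{23}q+O(a_{12})+O(a_{23}^2)\big],\qquad \Psi_2=a_{23}p_{23}+O(a_{23}^2).\tag{19}
$$

*Step 1: the two isostables are functions of each other.* The coefficient of $a_{31}$ in $f_3=\tilde f_3$ gives
$$h(\theta_3,\theta_1,0,\Psi_1)=\tilde h(\theta_3,\theta_1,0,\tilde\Psi_1).$$
The constant terms give $h_0=\tilde h_0$. The terms in $a_{12}$ give $h_2(\theta_3,\theta_1)p_{12}=\tilde h_2(\theta_3,\theta_1)\tilde p_{12}$, so $\tilde h_2\ne0$.

Formal inversion now yields $\tilde\Psi_1=U(\theta_3,\theta_1,\Psi_1)$, where $U$ has no constant term and a nonzero linear term. At $a_{23}=0$, neither $\Psi_1$ nor $\tilde\Psi_1$ depends on $\theta_3$, and $\Psi_1\ne0$. Hence $U$ does not depend on $\theta_3$.

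Relabeling the case $a_{23}=0$ gives the same identity at node 2. Thus
$$\tilde\Psi_i=U(\theta_i,\Psi_i),\quad i=1,2,\qquad U(\theta,\psi)=\sum_{l\ge1}U_l(\theta)\psi^l,\quad U_1\ne0.$$

*Step 2: the states satisfy no relation that is affine in the weight.* Suppose that
$$
c(\theta_1,\Psi_1)+a_{12}\,k(\theta_1,\theta_2,\Psi_1,\Psi_2)=0,\tag{20}
$$
where $c=\sum_{l\ge1}c_l\psi^l$ and $k=\sum_{l,l'\ge0}k_{l,l'}\psi^l\psi'^{\,l'}$. We claim that $c=k=0$.

If not, let $n\ge0$ be least such that $c_{n+1}$ or the degree-$n$ part of $k$ is nonzero. By (19), the terms of degree $n+1$ in the weights give
$$c_{n+1}(a_{12}p_{12})^{n+1}+a_{12}\sum_{l+l'=n}k_{l,l'}(a_{12}p_{12})^l(a_{23}p_{23})^{l'}=0.$$
So $k_{l,l'}=0$ whenever $l+l'=n$ and $l'>0$, while $k_{n,0}=-c_{n+1}p_{12}$. By the choice of $n$, we must have $c_{n+1}\ne0$.

The corresponding terms of (20) combine to $c_{n+1}\Psi_1^n(\Psi_1-a_{12}p_{12})$. Among the remaining terms, only $k_{n,1}$ contributes to the coefficient of $a_{12}^{n+1}a_{23}$. That coefficient is
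$$p_{12}^n\,(c_{n+1}q+k_{n,1}p_{23})=0.$$
It follows that $q/p_{23}$ is independent of $\theta_3$, contradicting Assumption 2.

*Step 3: conclusion.* The identity $f_1=\tilde f_1$ has the form (20) with $c=0$. Hence
$$h(\theta,\theta',\psi,\psi')=\tilde h(\theta,\theta',U(\theta,\psi),U(\theta',\psi')).$$
Both models have the same operator $\mathcal D$ on the ring. Applying it to $\tilde\Psi_1=U(\theta_1,\Psi_1)$ and using (18) gives (20) again, now with
$$
\begin{aligned}
c&=U_\theta+\kappa\psi U_\psi-\tilde\kappa U,\\
k&=U_\theta h+U_\psi g-\tilde g(\theta,\theta',U(\theta,\psi),U(\theta',\psi')).
\end{aligned}
$$
By Step 2, both series vanish.

From $c=0$ we get $U_l'=(\tilde\kappa-l\kappa)U_l$. A nonzero periodic meromorphic solution must be constant, with $\tilde\kappa=l\kappa$. Since $U_1\ne0$ and $\kappa\ne0$, we obtain $\tilde\kappa=\kappa$ and $U=U_1\psi$ with $U_1$ constant. Finally, $k=0$ gives $\tilde g(\theta,\theta',U_1\psi,U_1\psi')=U_1g(\theta,\theta',\psi,\psi')$. $\square$

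## 7 Discussion

For analytic phase-difference models with one isostable, the passage from pairs in [2] to three oscillators in [1] is the last step that adds information. Terms with four or more bodies are present, but the all-order three-oscillator functions fix them. A pair cannot distinguish an amplitude from a phase-dependent rescaling of it, and Proposition 2 shows that this distinction can decide stability.

The closest work on oscillators addresses other questions. The expansions in [1, 3–8, 10] compute nonpairwise terms from a known model. Nicks, Allen and Coombes [9] derive existence and stability conditions for locked states of (1) with coupling linear in the isostables. Triplet analysis [12] infers the connectivity of a given network from observed phases, and the method of [13] fits phase and amplitude equations to measured signals. Here the amplitudes are unobserved, and phase data from small networks determine the coupling functions of other networks.

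Several ideas in the proofs come from elsewhere. Comparing two systems through their product, and waiting for a chain of ranks to stabilize, is standard in realization theory [15] and for weighted tree automata [16]. The rank computations resemble Terracini's lemma for secant varieties [20]. The double cover in Section 3.2 is an instance of a network fibration [17], and the example in Section 5.2 uses dead zones [19]. Our bound also recalls Sontag's theorem that $2r+1$ experiments suffice for an analytic family with $r$ parameters [14]. In Theorem 1, however, the unknowns are arbitrary analytic functions, and the bound counts oscillators.

### 7.1 Limitations

We determine $N_*(m)$ exactly only for $m=1$. For larger $m$, our bounds differ by a factor of at most three. In the smooth class, the threshold for silence is sharp, but we do not claim this for the bound $2^{m+\tilde m+1}$ on agreement. The bound in Corollary 1 may also be improvable.

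The results assume exact data at all orders, independently variable weights, and a known bound on the number of isostables. They give no estimate of sensitivity to noise. The statements about locked states concern constant isostables in $\mathcal B$ and weights with $\|a\|<\alpha$, a range that depends on the model but not on $N$.

Finally, Theorem 5 requires one isostable and Assumption 2. We do not know whether the exact reduction of every analytic oscillator is determined by networks whose size depends only on its dimension.

## References

1. Y. Park and D. Wilson, *$N$-body oscillator interactions of higher-order coupling functions*, arXiv:2308.07425.
2. Y. Park and D. Wilson, *High-order accuracy computation of coupling functions for strongly coupled oscillators*, SIAM J. Appl. Dyn. Syst. 20 (2021).
3. D. Wilson and B. Ermentrout, *Phase models beyond weak coupling*, Phys. Rev. Lett. 123 (2019).
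4. I. León and D. Pazó, *Phase reduction beyond the first order: the case of the mean-field complex Ginzburg–Landau equation*, arXiv:1907.02276.
5. E. Gengel, E. Teichmann, M. Rosenblum and A. Pikovsky, *High-order phase reduction for coupled oscillators*, arXiv:2007.14077.
6. E. Mau, M. Rosenblum and A. Pikovsky, *High-order phase reduction for coupled 2D oscillators*, arXiv:2307.14711.
7. S. von der Gracht, E. Nijholt and B. Rink, *A parametrisation method for high-order phase reduction in coupled oscillator networks*, arXiv:2306.03320.
8. C. Bick, T. Böhle and C. Kuehn, *Higher-order network interactions through phase reduction for oscillators with phase-dependent amplitude*, arXiv:2305.04277.
9. R. Nicks, R. Allen and S. Coombes, *Insights into oscillator network dynamics using a phase-isostable framework*, arXiv:2310.02725.
10. R. Muolo, H. Nakao and C. Bick, *Physical and emergent nonpairwise interactions in oscillator networks: from higher-order phase reduction to coupling design*, arXiv:2609.20632.
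11. I. León, R. Muolo, Y. Zhang and M. Lucas, *Symmetry-based selection rules for higher-order interactions in coupled oscillators*, arXiv:2606.04904.
12. B. Kralemann, A. Pikovsky and M. Rosenblum, *Reconstructing effective phase connectivity of oscillator networks from observations*, New J. Phys. 16 (2014).
13. A. Yeldesbay, G. Huguet and S. Daun, *Reconstruction of phase-amplitude dynamics from electrophysiological signals*, arXiv:2406.05073.
14. E. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci. 12 (2002).
15. H. Sussmann, *Existence and uniqueness of minimal realizations of nonlinear systems*, Math. Systems Theory 10 (1977).
16. H. Seidl, *Deciding equivalence of finite tree automata*, SIAM J. Comput. 19 (1990).
17. L. DeVille and E. Lerman, *Modular dynamical systems on networks*, J. Eur. Math. Soc. 17 (2015).
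18. Y. Kuramoto, *Chemical Oscillations, Waves, and Turbulence*, Springer, 1984.
19. P. Ashwin, C. Bick and C. Poignard, *State-dependent effective interactions in oscillator networks through coupling functions with dead zones*, Phil. Trans. R. Soc. A 377 (2019).
20. F. Zak, *Tangents and Secants of Algebraic Varieties*, American Mathematical Society, 1993.
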